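\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand*\caL{\mathcal{L}}
\newcommand*\btheta{\boldsymbol{\theta}}
\newcommand*\bfeta{\boldsymbol{\eta}}
\newcommand*\btau{\boldsymbol{\tau}}
\newcommand*\bg{\mathbf{g}}
\newcommand*\bH{\mathbf{H}}
\newcommand*\bI{\mathbf{I}}
\newcommand*\bV{\mathbf{V}}
\newcommand*\bv{\mathbf{v}}
\newcommand*\bw{\mathbf{w}}
\newcommand*\bx{\mathbf{x}}
\newcommand*\by{\mathbf{y}}
\newcommand*\bz{\mathbf{z}}

\title{Deriving the Convergence Rate of Per-Layer Steepest Descent
from Pythagoras' Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Per-Layer Steepest Descent and Pythagoras' Theorem}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
When the parameters of a model are split into subsets, such as layers, one
can choose a learning rate for each subset by solving a small linear system.
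Wolinski found the worst-case convergence rate of this method on
block-diagonal quadratic losses, by computing the decrease of the loss and
applying Kantorovich's inequality to each block.

In this paper, we obtain the same theorem from the orthogonality of
consecutive gradients on each subset. First, we prove the bound by comparing
the loss at two points whose gradients have equal norms, by Pythagoras'
theorem. This requires neither Kantorovich's inequality, nor the value of the
learning rates, nor a comparison with another method. Second, we show that
the same argument gives the exact worst-case rate for every positive definite
Hessian, block-diagonal or not.
\end{abstract}

\section{Introduction}

In Cauchy's steepest descent, all the parameters share one learning rate,
which is optimized at each step. The method of Wolinski
\cite[Sec.~4]{wolinski} jointly optimizes $S$ learning rates, one for each
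subset in a partition of the parameters. The theorem of that paper
\cite[App.~F, Th.~1]{wolinski} concerns a quadratic loss $\caL$ whose Hessian
is positive definite and block-diagonal along the partition. It states that
one step multiplies the loss by at most $(\frac{\gamma-1}{\gamma+1})^2$,
where $\gamma$ is the largest condition number of a block, and that this
factor is attained.

\paragraph{Main contribution: a proof by comparison of two points.}
Let $\btheta$ and $\btheta'$ be consecutive iterates, and let
$r^2=\caL(\btheta')/\caL(\btheta)$. We look at the two points
$\btheta'\pm r\btheta$. Their losses are proportional to $1\pm r$. Their
gradients have the same norm on each block, so these losses differ by a
factor of at most $\gamma$. Thus $1+r\leq\gamma(1-r)$, which is the bound.

\paragraph{Application: interacting layers.}
The block-diagonal structure is used only to identify the factor $\gamma$.
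So, the argument extends to any positive definite Hessian, and we show that
it remains exact there. The question of a rate for the method is raised in
\cite[Sec.~7]{wolinski}; we answer it for one unregularized step on a
quadratic loss.

\paragraph{Structure of the paper.}
Section~\ref{sec:context} reviews the existing arguments.
Section~\ref{sec:rate} contains the theorem and its complete proof, and can be
read alone. Section~\ref{sec:general} treats general Hessians, and
Section~\ref{sec:discussion} compares the proofs.

\section{Context and motivation}\label{sec:context}

\subsection{Existing arguments}

\paragraph{Kantorovich's inequality.}
The usual analysis of steepest descent \cite[Chap.~8]{luenberger} writes the
decrease of the loss in closed form, and bounds it by Kantorovich's
inequality, which has to be proved separately (see, e.g., \cite{newman}).
The proof in \cite{wolinski} does this block by block. We know of no other
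written proof of the block theorem.

\paragraph{Comparison with a fixed learning rate.}
For $S=1$, a shorter route is classical. The exact line search does at least
as well as the learning rate $2/(a+A)$, where $a$ and $A$ are the extreme
eigenvalues of the Hessian. One then expands the latter step in an
eigenbasis, and bounds $|1-2\lambda/(a+A)|$ for $\lambda\in[a,A]$. See
\cite[Sec.~1]{uschmajew} for this comparison in a more general setting. It
carries over to block-diagonal Hessians, so we count it as a known proof.

\paragraph{Orthogonality of consecutive gradients.}
De Klerk, Glineur and Taylor \cite{deklerk} analyze the exact line search
through its orthogonality relations alone, as we do. Their proof covers
smooth strongly convex functions, and combines five inequalities with
multipliers found by computer. The worst-case point that we use is the
classical one \cite[Ex.~1.3]{deklerk}, which also appears in \cite{wolinski}.

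\paragraph{Wielandt's inequality.}
The closest idea to ours is the inequality of Wielandt \cite{wielandt},
extended by Bauer and Householder \cite{bauer}. It bounds the angle, for one
inner product, between vectors that are orthogonal for another, and it has
long been applied to iterative methods (see \cite{lin}). Passing to the sum
and the difference of two normalized vectors is a known device in this
subject; for instance, it describes the cases of equality in \cite{lin}. We
borrow this device, but we do not invoke the inequality.

\subsection{Motivation}

The first two arguments estimate the effect of an explicit step on each
block, and then collect the $S$ estimates. However, the linear system that
defines the method is already a list of $S$ orthogonality relations. Applying
the sum-and-difference device to two consecutive iterates uses all these
relations at once, with no need to solve the system.

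\section{Convergence rate with a block-diagonal Hessian}\label{sec:rate}

\paragraph{Setup.}
Let $\caL(\btheta):=\frac12\btheta^T\bH\btheta$, where
$\bH\in\mathbb{R}^{P\times P}$ is symmetric positive definite. Let
$(\mathcal{I}_s)_{1\leq s\leq S}$ be a partition of $\{1,\dots,P\}$. We write
$\bx_s$ for the subvector of $\bx\in\mathbb{R}^P$ indexed by $\mathcal{I}_s$,
and $\|\cdot\|$ for the Euclidean norm.

Given a point $\btheta$ with gradient $\bg:=\bH\btheta$, let
$\bV\in\mathbb{R}^{P\times S}$ be the matrix whose column $s$ is $\bg_s$,
padded with zeros. The step $\btheta\mapsto\btheta'$ of \cite{wolinski} is:
\begin{align}
\btheta':=\btheta-\bV\bfeta,\quad\text{where}\quad
\bar{\bH}\bfeta=\bar{\bg},\quad
\bar{\bH}:=\bV^T\bH\bV,\quad\bar{\bg}:=\bV^T\bg. \label{eqn:step}
\end{align}
The point $\btheta'$ is always well defined: if $\bg_s=0$, then row $s$ of
the system reads $0=0$ and $\eta_s$ has no effect, while the nonzero columns
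of $\bV$ are independent.

Let $\bg':=\bH\btheta'$. Since $\bar{\bg}-\bar{\bH}\bfeta=\bV^T\bg'$, the
linear system says exactly that:
\begin{align}
\bg_s^T\bg'_s=0\quad\text{for all } s. \label{eqn:orth}
\end{align}

\begin{theorem}[Wolinski \cite{wolinski}]\label{thm:rate}
Assume that $\bH=\mathrm{Diag}(\bH_1,\dots,\bH_S)$, where the block $\bH_s$
is indexed by $\mathcal{I}_s$ and has extreme eigenvalues $a_s\leq A_s$.
Then, for every $\btheta\neq0$:
\begin{align*}
\frac{\caL(\btheta')}{\caL(\btheta)}\leq\rho^2,\qquad\text{where}\quad
\rho:=\max_s\frac{A_s-a_s}{A_s+a_s}<1,
\end{align*}
so the method converges linearly. Equality holds for some $\btheta\neq0$.
\end{theorem}

Equivalently, $\rho=\frac{\gamma-1}{\gamma+1}$, where
$\gamma:=\max_s A_s/a_s$.

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}
\emph{Upper bound.} We may assume that $\btheta'\neq0$. Let:
\begin{align*}
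r:=\sqrt{\caL(\btheta')/\caL(\btheta)},\qquad
\bx:=\btheta'+r\btheta,\qquad\by:=\btheta'-r\btheta.
\end{align*}
By \eqref{eqn:orth}, $(\btheta-\btheta')^T\bg'=\sum_s\eta_s\bg_s^T\bg'_s=0$,
that is, $\btheta^T\bH\btheta'=2\caL(\btheta')$. Since
$r^2\caL(\btheta)=\caL(\btheta')$, expanding the squares gives:
\begin{align}
\caL(\bx)=2(1+r)\caL(\btheta'),\qquad
\caL(\by)=2(1-r)\caL(\btheta'). \label{eqn:losses}
\end{align}
By \eqref{eqn:orth} and Pythagoras' theorem, the vectors
$(\bH\bx)_s=\bg'_s+r\bg_s$ and $(\bH\by)_s=\bg'_s-r\bg_s$ have the same norm
$n_s$. Now, $2\caL(\bx)=\sum_s(\bH\bx)_s^T\bH_s^{-1}(\bH\bx)_s$, likewise for
$\by$, and the eigenvalues of $\bH_s^{-1}$ lie in $[1/A_s,1/a_s]$. So:
\begin{align}
2\caL(\bx)\leq\sum_s\frac{n_s^2}{a_s}
\leq\gamma\sum_s\frac{n_s^2}{A_s}\leq2\gamma\caL(\by). \label{eqn:compare}
\end{align}
With \eqref{eqn:losses}, this reads $1+r\leq\gamma(1-r)$, that is,
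$r\leq\rho$.

\medskip\noindent
\emph{Equality.} If $\rho=0$, any $\btheta\neq0$ will do. Otherwise, take a
block with condition number $\gamma$, and unit eigenvectors $\bv,\bw$ of
$\bH$ supported on this block, for its extreme eigenvalues $a<A$. At
$\btheta:=A\bv+a\bw$, the learning rate $2/(a+A)$ gives:
\begin{align*}
\bg=aA(\bv+\bw),\qquad\btheta'=\rho(A\bv-a\bw),\qquad
\bg'=\rho\,aA(\bv-\bw).
\end{align*}
Thus \eqref{eqn:orth} holds, so this is the step of the method. Since
$\bv^T\bH\bw=0$, we have $\caL(\btheta')=\rho^2\caL(\btheta)$. \qed
\end{proof}

\section{Application: exact rate with interacting layers}\label{sec:general}

Now, let $\bH$ be any symmetric positive definite matrix. We define $\Gamma$
as the best constant that can replace $\gamma$ between the two ends of
\eqref{eqn:compare}:
\begin{align*}
\Gamma:=\max\left\{\frac{\caL(\bx)}{\caL(\by)}\;:\;\by\neq0,\quad
\|(\bH\bx)_s\|=\|(\bH\by)_s\|\text{ for all }s\right\}\geq1.
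\end{align*}
The maximum exists by compactness, since we can impose $\|\bH\by\|=1$. Pairs
of vectors whose coordinates have equal moduli, and constants of this kind,
come from the theory of optimal diagonal scaling \cite{golub,mccarthy}.

\begin{theorem}\label{thm:general}
For every symmetric positive definite $\bH$ and every partition, the step
\eqref{eqn:step} satisfies:
\begin{align*}
\max_{\btheta\neq0}\frac{\caL(\btheta')}{\caL(\btheta)}
=\left(\frac{\Gamma-1}{\Gamma+1}\right)^2.
\end{align*}
\end{theorem}

\begin{remark}
In both theorems, as in \cite{wolinski}, the gradient at the worst-case point
may vanish on some subsets, so that $\bar{\bH}$ is singular.
Appendix~\ref{app:invertible} describes what happens if such points are
excluded.
\end{remark}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}
Neither \eqref{eqn:losses} nor the equality of the norms uses the
block-diagonal structure. Thus $1+r\leq\Gamma(1-r)$, which is the upper
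bound.

Conversely, we may assume that $\Gamma>1$. Take a pair $(\bx,\by)$ attaining
the maximum, scaled so that $\caL(\bx)=\Gamma$ and $\caL(\by)=1$. Let
$\btheta:=\bx+\by\neq0$, $\bz:=\bx-\by$, and
$r^2:=\caL(\btheta')/\caL(\btheta)$. For all $s$:
\begin{align*}
(\bH\bz)_s^T\bg_s=\|(\bH\bx)_s\|^2-\|(\bH\by)_s\|^2=0.
\end{align*}
So $\bz^T\bH\btheta=\bz^T\bH\btheta'$, and the Cauchy--Schwarz inequality for
$\bH$ gives:
\begin{align}
\left(\tfrac12\bz^T\bH\btheta\right)^2\leq\caL(\bz)\caL(\btheta')
=r^2\caL(\bz)\caL(\btheta). \label{eqn:lower}
\end{align}
The left-hand side equals $(\Gamma-1)^2$. Besides,
$\caL(\bz)+\caL(\btheta)=2(\Gamma+1)$, so
$\caL(\bz)\caL(\btheta)\leq(\Gamma+1)^2$. Therefore
$r^2\geq(\frac{\Gamma-1}{\Gamma+1})^2$. \qed
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{What has been simplified.}
Table~\ref{tbl:comparison} lists what each proof of the upper bound needs.
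Compared to \cite{wolinski}, we have removed the inversion of $\bar{\bH}$,
the formula for the decrease of the loss, and Kantorovich's inequality. The
fixed-rate argument also takes only a few lines, so our gain over it lies in
the ingredients rather than in the length. We do not use the fact that the
step minimizes the loss, we do not choose auxiliary learning rates, and we do
not study an iteration matrix. The spectrum enters once, in
\eqref{eqn:compare}, through the bounds on a Rayleigh quotient.

\begin{table}[ht]
\caption{Ingredients of three proofs of the upper bound in
Theorem~\ref{thm:rate}.}\label{tbl:comparison}
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llll}
\toprule
Proof & Fact about the step & Rates needed & Estimate \\
\midrule
\cite{wolinski} & closed-form decrease & $\bar{\bH}^{-1}\bar{\bg}$
 & Kantorovich \\
Fixed rates & minimality & $2/(a_s+A_s)$ & norm of iteration matrix \\
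Section~\ref{sec:rate} & defining equations & none & Rayleigh quotient \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Difference with the fixed-rate argument.}
Our argument is exact for every positive definite Hessian. A comparison with
fixed learning rates is not: in the example of Appendix~\ref{app:gap}, the
true rate is $1/3$, while no such comparison can give less than $9/25$.

\paragraph{Limitations.}
Both theorems concern quadratic losses, exact gradients, and the step without
cubic regularization. Theorem~\ref{thm:general} gives the worst case over one
step, and long trajectories may converge faster. We do not provide an
efficient way to compute $\Gamma$ in general.

\begin{thebibliography}{10}

\bibitem{bauer}
Bauer, F.L., Householder, A.S.: Some inequalities involving the euclidean
condition of a matrix. Numer. Math. \textbf{2}, 308--311 (1960)

\bibitem{golub}
Golub, G.H., Varah, J.M.: On a characterization of the best $\ell_2$ scaling
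of a matrix. Tech. Rep. TR-72-08, University of British Columbia (1972)

\bibitem{deklerk}
de Klerk, E., Glineur, F., Taylor, A.B.: On the worst-case complexity of the
gradient method with exact line search for smooth strongly convex functions.
Optim. Lett. \textbf{11}(7), 1185--1199 (2017)

\bibitem{lin}
Lin, M., Sinnamon, G.: The generalized Wielandt inequality in inner product
spaces. arXiv:1201.6294 (2012)

\bibitem{luenberger}
Luenberger, D.G., Ye, Y.: Linear and Nonlinear Programming, 3rd edn. Springer
(2008)

\bibitem{mccarthy}
McCarthy, C., Strang, G.: Optimal conditioning of matrices. SIAM J. Numer.
Anal. \textbf{10}, 370--388 (1973)

\bibitem{newman}
Newman, M.: Kantorovich's inequality. J. Res. Nat. Bur. Standards
\textbf{64B}, 33--34 (1960)

\bibitem{uschmajew}
Uschmajew, A., Vandereycken, B.: A note on the optimal convergence rate of
descent methods with fixed step sizes for smooth strongly convex functions.
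J. Optim. Theory Appl. \textbf{194}(1), 364--373 (2022)

\bibitem{wielandt}
Wielandt, H.: Inclusion theorems for eigenvalues. Nat. Bur. Standards Appl.
Math. Ser. \textbf{29}, 75--78 (1953)

\bibitem{wolinski}
Wolinski, P.: Gathering and exploiting higher-order information when training
large structured models. arXiv:2312.03885 (2023)

\end{thebibliography}

\appendix

\section{Restriction to invertible linear systems}\label{app:invertible}

The matrix $\bar{\bH}$ is invertible exactly when all the $\bg_s$ are
nonzero.

\paragraph{Block-diagonal Hessians.}
The supremum of $\caL(\btheta')/\caL(\btheta)$ over these points is still
$\rho^2$. Indeed, take the worst-case point $\btheta$ of
Section~\ref{sec:rate}, and form $\btheta_\varepsilon$ by setting all the
coordinates outside its block to $\varepsilon>0$. Then $\bar{\bH}$ is
invertible. The step on that block is unchanged, so
$\caL(\btheta_\varepsilon')\geq\rho^2\caL(\btheta)$, while
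$\caL(\btheta_\varepsilon)\to\caL(\btheta)$ as $\varepsilon\to0$.

\paragraph{General Hessians.}
The constant of Theorem~\ref{thm:general} also remains the supremum, provided
that each subset has at least two indices. In its proof, keep $\bz$ fixed,
and perturb $\btheta$ by replacing each null $\bg_s$ with a small nonzero
vector orthogonal to $(\bH\bz)_s$. Inequality \eqref{eqn:lower} holds at the
perturbed point, and we pass to the limit. Some condition on the partition is
needed: when $S=P$ and $\bar{\bH}$ is invertible, \eqref{eqn:orth} forces
$\btheta'=0$.

\section{A case where fixed learning rates give a weaker bound}\label{app:gap}

Let $P=S=3$ and $\bH=\bI+\mathbf{1}\mathbf{1}^T$, where
$\mathbf{1}=(1,1,1)^T$. The eigenvalues of $\bH$ are $1,1,4$, and
$\bH^{-1}=\bI-\frac14\mathbf{1}\mathbf{1}^T$.

\paragraph{Rate of the method.}
Consider two gradients whose coordinates have equal moduli. Up to negating
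one of them and permuting the indices, they are either equal or of the form
$(\pm p,q_1,q_2)$. In the second case, let $\sigma:=q_1+q_2$. The two values
of $2\caL$ are $N\mp p\sigma/2$, where:
\begin{align*}
N:=\frac{3p^2}{4}+q_1^2+q_2^2-\frac{\sigma^2}{4}
\geq\frac{3p^2+\sigma^2}{4}\geq\frac{\sqrt3}{2}|p\sigma|,
\end{align*}
with equality when $q_1=q_2=\sqrt3\,p/2$. Thus
$\frac{\Gamma-1}{\Gamma+1}=\max\frac{|p\sigma|}{2N}=\frac{1}{\sqrt3}$, and
the rate is $1/3$.

\paragraph{Rate with fixed learning rates.}
With learning rates $\btau\in\mathbb{R}^3$ independent of $\btheta$, the
worst-case ratio of the losses is the squared operator norm of
$\bI-\mathrm{Diag}(\btau)\bH$ for the norm $\sqrt{\caL}$. This function of
$\btau$ is convex and invariant under permutations, so it does not increase
when each $\tau_s$ is replaced by their mean $\tau$. It is therefore at least
$\max\{(1-\tau)^2,(1-4\tau)^2\}\geq9/25>1/3$.

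\end{document}
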